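# One Controller State Suffices for Global Set-point Stabilization of Systems with Independent Inputs and a Complete Control Contraction Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** General realizations of a control contraction metric (CCM) either compute a minimal geodesic, which can make the feedback discontinuous, or carry a whole path as their state. This paper shows that one scalar state is enough for set-point control. If a smooth time-invariant control-affine system has a complete CCM and an input matrix of full column rank, then each equilibrium is globally asymptotically stabilized by a smooth time-invariant controller of order one. With one or two inputs, static feedback suffices and the plant has a smooth control Lyapunov function. For every larger number of inputs, some such system needs the state. One further state and time-varying coefficients handle any bounded reference trajectory. Convergence has the rate certified by the metric, but the overshoot may depend on the size of the initial error.

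## I. Introduction

Contraction theory [1] derives global stability from properties of linearized dynamics. Control contraction metrics [2], [3] turn this principle into a convex design method. The design produces a feedback law for infinitesimal displacements, which must then be realized as a controller for the nonlinear plant.

The static realization of [2] integrates the differential law along a minimal geodesic. It requires online optimization, and it can be discontinuous on the cut locus. Faster geodesic solvers [4], [5] reduce the cost but do not remove the discontinuity. Other contraction-based designs avoid geodesics through an integrability condition [6], through restrictions on the metric and the operating region [7], or within a predictive controller [8]. These approaches leave open whether a CCM provides a smooth control Lyapunov function (CLF) in the sense of Artstein [9].

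Wang and Manchester [10] removed the optimization by making the path a controller state, moved by the plant dynamics and by a gradient flow. Their stability analysis concerns this infinite-dimensional controller, while their implementation truncates it to a few Chebyshev nodes. This raises the question of how many states a smooth, globally stabilizing realization actually needs.

In this paper we answer that question for set-points, assuming a complete CCM and $m$ everywhere independent inputs. The worst-case order is **zero for $m\le2$ and one for $m\ge3$**. The upper bound holds whatever the plant dimension and the curvature of the metric. For bounded reference trajectories we construct time-varying controllers of order at most two. Without the rank assumption, orders $m+1$ and $m+2$ suffice for the two problems. All these controllers preserve the contraction rate. We do not claim the uniform overshoot bound of the geodesic controller.

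The starting point is that the velocity $\dot x$ is a tangent vector which need not be stored. The input that minimizes its Riemannian norm retracts the state space onto the manifold of equilibria. It remains to steer along that manifold, which is contractible. A contractible manifold may fail to be Euclidean, but its product with a line is always Euclidean. The controller state supplies this line.

Several ingredients have precedents. Using the velocity in a Lyapunov function is Krasovskii's method, which has been applied to control through input integrators [11], [12]. Our Lyapunov function is of forwarding type [13], and slow motion along equilibria is the idea of quasi-static deformation [14]. Coron and Praly [15] showed that adding an integrator can make a system stabilizable. Our lower bound uses the classical fact that a basin of attraction is Euclidean [16].

Section II fixes the setting. Section III constructs the controllers, and Section IV gives the systems that need a controller state. Three technical lemmas are proved in the Appendix.

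## II. Preliminaries

### A. Notation

Smooth means $C^\infty$. The Euclidean norm is $|\cdot|$, the Jacobian of a map $g$ is $\partial g$, and its derivative along a vector field $F$ is $\partial_Fg$.

A Riemannian metric $M(x)$ on $\mathbb R^n$ defines the norm $\|\delta\|_M=(\delta^\top M\delta)^{1/2}$ and a distance $d$. It is *complete* if closed $d$-balls are compact. It is *uniformly bounded* if $\alpha_1I\preceq M\preceq\alpha_2I$ for positive constants $\alpha_1,\alpha_2$. Uniformly bounded metrics are complete.

### B. Control Contraction Metrics

We study the smooth system
$$\dot x=F(x,u):=f(x)+B(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m. \tag{1}$$
Its differential dynamics are $\dot\delta_x=A\delta_x+B\delta_u$, where $A=\partial F/\partial x$. For $\lambda>0$, put
$$Q(x,u)=\partial_FM+A^\top M+MA+2\lambda M .$$
We call $M$ a *CCM with rate $\lambda$* if there is a smooth gain $K(x,u)$, affine in $u$, such that
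$$Q+MBK+K^\top B^\top M\preceq0\quad\text{for all }x,u. \tag{2}$$
This includes the setting of [10], where $K$ is independent of $u$.

Let $H(x)=\ker B^\top M$ be the space of vectors orthogonal to the inputs. Inequality (2) implies
$$\delta^\top Q(x,u)\delta\le0\quad\text{for all }x,u\text{ and }\delta\in H(x), \tag{3}$$
which is the nonstrict form of the defining condition in [2].

We say that the *inputs are independent* if $B(x)$ has rank $m$ for every $x$. In that case, define
$$B^+=(B^\top MB)^{-1}B^\top M,\qquad N=BB^+,\qquad \Pi=I-N .$$
Thus $\Pi$ is the $M$-orthogonal projection onto $H$. Conditions (2) and (3) are then equivalent, because the gain
$$K=-\tfrac12(B^\top MB)^{-1}B^\top Q\,(I+\Pi)$$
turns the left side of (2) into $\Pi^\top Q\Pi$.

A *controller of order $q$* has the form $u=k(x,z)$, $\dot z=l(x,z)$, with $z\in\mathbb R^q$. We say explicitly when it also depends on time. Given a solution $(x^*,u^*)$ of (1), write $\tilde x=(x-x^*,z)$. The controller *globally stabilizes this solution with rate $\lambda$* if for every $\rho>0$ there is $R_\rho$ such that
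$$|\tilde x(t)|\le R_\rho e^{-\lambda(t-t_0)}|\tilde x(t_0)|\quad\text{whenever }t\ge t_0\ge0,\ |\tilde x(t_0)|\le\rho . \tag{4}$$
The controller does not depend on $\rho$, and its initial state is arbitrary. In particular, (4) implies uniform global asymptotic stability.

A controller of order $q$ is the same as a static feedback for the *augmented plant*
$$\dot x=F(x,u),\qquad \dot z=v,\qquad z,v\in\mathbb R^q. \tag{5}$$
If $M$ is a complete CCM for (1), then $\operatorname{diag}(M,I)$ is one for (5), with the same rate and with gain $\operatorname{diag}(K,-\lambda I)$.

### C. Contractible Manifolds

We use three results from topology. Here $W$ is a smooth $m$-manifold without boundary.

- **(T1)** If $W$ is contractible, then $W\times\mathbb R$ is diffeomorphic to $\mathbb R^{m+1}$. For $m\le2$, the classification of curves and surfaces shows that $W$ itself is diffeomorphic to $\mathbb R^m$. The case $m\ge4$ is due to Stallings [17]. The case $m=3$ follows from McMillan [18] and Perelman's proof of the Poincaré conjecture. See [19] for the smooth statement in all dimensions.
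- **(T2)** For every $m\ge3$, some contractible $W$ is not homeomorphic to $\mathbb R^m$ [20]–[22]. For $m=4$ one can take the interior of a compact manifold $C$ such that $C\times[0,1]$, with corners rounded, is diffeomorphic to the closed 5-ball [21].
- **(T3)** If $W$ is the union of an increasing sequence of open sets homeomorphic to $\mathbb R^m$, then $W$ is homeomorphic to $\mathbb R^m$ [23].

## III. Low-order Dynamic Realization

We first construct a static feedback that brings every state to some equilibrium. We then move that equilibrium to the set-point, and finally pass from set-points to trajectories.

### A. The Equilibrium Manifold

Suppose the inputs are independent. The input minimizing $\|F(x,u)\|_M$ is $u_0(x)=-B^+f$. Define
$$F_0=f+Bu_0=\Pi f,\qquad S=\|F_0\|_M^2,\qquad \mathcal E=\{x:F_0(x)=0\}.$$
The set $\mathcal E$ consists of the states that are equilibria for some input, so it does not depend on $M$.

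**Theorem 1.** *Suppose (1) has independent inputs and a complete CCM with rate $\lambda$. Then $\mathcal E$ is a nonempty contractible $m$-dimensional submanifold, closed in $\mathbb R^n$. The solution of $\dot x=F_0(x)$ starting at any $x$ converges to a point $\pi(x)\in\mathcal E$. The map $\pi$ is smooth, and*
$$\partial_{F_0}S\le-2\lambda S,\qquad \partial_{F_0}\pi=0,\qquad d(x,\pi(x))\le\sqrt{S(x)}/\lambda . \tag{6}$$
*At points of $\mathcal E$, the Jacobian $\partial\pi$ is the projection onto the tangent space $T\mathcal E$ along $H$.*

*Proof.* Along a solution of $\dot x=F_0(x)$, the velocity $\delta_x=F_0(x)$ solves the differential dynamics with $\delta_u=\dot u_0$. It also lies in $H$, so (3) gives
$$\dot S=\delta_x^\top(Q-2\lambda M)\delta_x+2\delta_x^\top MB\dot u_0\le-2\lambda S .$$
The solution therefore has Riemannian length at most $\sqrt{S(x(0))}/\lambda$. By completeness it exists for all positive time and converges to a zero of $S$. This proves the two inequalities in (6).

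Every vector bundle over $\mathbb R^n$ is trivial. Hence there is a smooth matrix $\Theta(x)$ whose $n-m$ columns form an $M$-orthonormal basis of $H(x)$. Write $F_0=\Theta y$, so that $S=|y|^2$ and $\mathcal E=\{y=0\}$. With $J=(\partial y)\Theta$, the flow satisfies
$$\dot x=\Theta(x)y,\qquad \dot y=J(x)y. \tag{7}$$

On $\mathcal E$ we have $\partial_{F_0}M=0$ and
$$\Theta\,\partial y=\partial F_0=A+B\,\partial u_0 .$$
Since $\Theta^\top MB=0$, it follows that $J=\Theta^\top MA\Theta$ there. Condition (3) now gives
$$J+J^\top\preceq-2\lambda I\quad\text{on }\mathcal E. \tag{8}$$
Thus $\partial y$ is invertible on $H$ at each point of $\mathcal E$. Consequently $\mathcal E$ is an $m$-dimensional submanifold, $T\mathcal E$ is complementary to $H$, and $\partial F_0$ has range $H$ on $\mathcal E$.

Lemma 7 shows that $\pi$ is smooth. It is constant along solutions, so $(\partial\pi)F_0=0$. Differentiating this identity at a point of $\mathcal E$ gives $(\partial\pi)(\partial F_0)=0$, so $\partial\pi$ vanishes on $H$. Since $\pi$ fixes $\mathcal E$, its Jacobian is the identity on $T\mathcal E$. Finally, $\mathcal E$ is a retract of $\mathbb R^n$ and is therefore contractible. ∎

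### B. Set-point Feedback

Fix an equilibrium $(x^*,u^*)$. We call $(k,V)$ a *regular pair* for it if:

- $k$ is a smooth static feedback with $k(x^*)=u^*$, and $V$ is a smooth proper function;
- along the closed loop, both $V$ and $-\dot V$ vanish at $x^*$, are positive elsewhere, and have positive definite Hessians at $x^*$.

In particular, $V$ is then a smooth CLF and $k$ is globally asymptotically stabilizing.

Suppose for now that there is a diffeomorphism $\psi:\mathcal E\to\mathbb R^m$, normalized so that $\psi(x^*)=0$. The vector field $-(\partial\psi)^{-1}\psi$ on $\mathcal E$ carries every point to $x^*$. Extend it to a smooth vector field $\xi$ on $\mathbb R^n$, which is possible because $\mathcal E$ is closed.

We choose the input that brings the velocity closest, in the metric $M$, to a small multiple of $\xi$:
$$k(x)=B^+(x)\bigl(\varepsilon(x)\xi(x)-f(x)\bigr). \tag{9}$$
The candidate Lyapunov function is
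$$V=S+U,\qquad U=|\psi\circ\pi|^2. \tag{10}$$

**Theorem 2.** *Suppose (1) has independent inputs and a complete CCM, and $\mathcal E$ is diffeomorphic to $\mathbb R^m$. There is a positive smooth function $\bar\varepsilon$ such that (9) and (10) form a regular pair for every smooth $\varepsilon$ with $0<\varepsilon\le\bar\varepsilon$.*

*Proof.* The function $V$ vanishes only at $x^*$. On a sublevel set of $V$, the point $\pi(x)$ lies in a compact set, and $d(x,\pi(x))$ is bounded by (6). Hence $V$ is proper. Also $k(x^*)=u_0(x^*)=u^*$.

The closed loop is $\dot x=F_0+\varepsilon N\xi$. By (6),
$$\dot V\le-2\lambda S+\varepsilon G,\qquad G:=\partial_{N\xi}V. \tag{11}$$
On $\mathcal E$ we have $\partial S=0$. Since $\xi-N\xi\in H$, Theorem 1 also gives $(\partial\pi)N\xi=\xi$ there. Therefore
$$G=-2U\quad\text{on }\mathcal E. \tag{12}$$

We claim that each point has a neighborhood on which $G+U\le CS$ for some constant $C>0$. Off $\mathcal E$ this holds because $S>0$. Near a point of $\mathcal E\setminus\{x^*\}$ it holds because $G+U<0$ by (12).

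It remains to consider $x^*$. Put $\eta=\psi\circ\pi$. At $x^*$, the map $\partial\eta$ vanishes on $H$ and is invertible on $T\mathcal E$, while $\partial y$ vanishes on $T\mathcal E$ and is invertible on $H$. So $(\eta,y)$ are local coordinates, in which $V=|\eta|^2+|y|^2$.

Both $\partial V$ and $\xi$ vanish at $x^*$, so $\partial G(x^*)=0$. Together with (12), this gives
$$G\le-2|\eta|^2+C'|y|\,(|\eta|+|y|)\le-|\eta|^2+C|y|^2$$
near $x^*$, which proves the claim.

A partition of unity now yields a positive smooth function $C(x)$ with $G\le C(x)S-U$ everywhere. Set $\bar\varepsilon=\lambda/C$. Then (11) gives
$$\dot V\le-\lambda S-\varepsilon U .$$
The right side is negative away from $x^*$ and has a negative definite Hessian at $x^*$. ∎

One controller state removes the hypothesis on $\mathcal E$. This is the main result.

**Theorem 3.** *Suppose (1) has independent inputs and a complete CCM with rate $\lambda$. Then every equilibrium is globally stabilized with rate $\lambda$, in the sense of (4), by a smooth time-invariant controller of order one.*

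*A smooth static feedback suffices, and the plant has a smooth CLF, if $\mathcal E$ is diffeomorphic to $\mathbb R^m$. This is always the case if $m\le2$, or if $m=3$ and $f,B$ are polynomial.*

*Proof.* The augmented plant (5) with $q=1$ has $m+1$ independent inputs and a complete CCM. Its equilibrium manifold is $\mathcal E\times\mathbb R$. By Theorem 1 and (T1), this is diffeomorphic to $\mathbb R^{m+1}$. Theorem 2 gives a regular pair at $(x^*,0)$, and Lemma 8 modifies it near that point to obtain the rate $\lambda$.

If $\mathcal E$ is diffeomorphic to $\mathbb R^m$, the same argument applies without augmentation. For $m\le2$ this condition follows from (T1).

If $f$ and $B$ are polynomial, then $\mathcal E$ is semialgebraic. By Sard's theorem, the semialgebraic set of critical values of $|x|^2$ on $\mathcal E$ is finite. Since this function is proper, $\mathcal E$ is diffeomorphic to the interior of a compact contractible manifold. For $m=3$, that manifold is a ball by the Poincaré conjecture. ∎

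*Remark 1 (robustness).* The closed loop is smooth and has a strict proper Lyapunov function. Given a compact set of initial states and a neighborhood of the set-point, the decrease of this function outside a small sublevel set survives sufficiently small additive disturbances and measurement errors. The perturbed solutions therefore enter and remain in the given neighborhood.

*Remark 2 (implementation).* Once $\xi$ and $\varepsilon$ are fixed, evaluating (9) takes one $m\times m$ linear solve. The limit map $\pi$ enters only the offline bound $\bar\varepsilon$. Any $m$ outputs that map the steady states diffeomorphically onto $\mathbb R^m$ can serve as $\psi$. For a single input, signed arc length along $\mathcal E$ always works. When (T1) is needed, we do not give an algorithm for finding $\psi$.

### C. Trajectory Feedback

We now use the forward flow of [2], [10] to join a fixed equilibrium to the reference through a family of approximate trajectories. This family does not depend on the measured state. The controller stores only its position $s$ within the family.

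**Theorem 4.** *Suppose (1) has independent inputs and a complete CCM with rate $\lambda$. Let $(x^*,u^*)$ be a solution on $[0,\infty)$ with $x^*$ and $u^*$ bounded and $u^*$ piecewise continuous. Then it is globally stabilized with rate $\lambda$, in the sense of (4), by a time-varying controller of order two. The controller is smooth in the states and piecewise continuous in time. Order one suffices if $\mathcal E$ is diffeomorphic to $\mathbb R^m$.*

*Proof.* If necessary, replace the plant by (5) with $q=1$, and extend the reference by zero. By Theorems 1 and 2 and Lemma 8, there is an equilibrium $(x^0,u^0)$ with a regular pair $(k_0,V)$ such that, near $x^0$,
$$k_0(x)=u^0+K(x^0,u^0)(x-x^0). \tag{13}$$
We add one further state $s$.

*Construction.* Lemma 9 provides a family $(c,\nu)(t,s)$ in a fixed compact set $\mathcal K$. It equals $(x^0,u^0)$ for $s\le0$ and $(x^*,u^*)$ for $s\ge1$. Its defect $\partial_tc-F(c,\nu)$ can be made arbitrarily small. Define
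$$r=\|x-c\|_{M(c)},\qquad k_1=\nu+K(c,\nu)(x-c),$$
and let $w=\partial_tc-F(c,\nu)+c_s\dot s$.

Under $u=k_1$,
$$\tfrac{d}{dt}(x-c)=(A+BK)(x-c)+O(|x-c|^2)-w,$$
with the matrices evaluated at $(c,\nu)$. Hence (2) gives, almost everywhere while $r\le1$,
$$\dot r\le-\lambda r+C(r^2+|w|), \tag{14}$$
where $C>0$ depends only on $\mathcal K$.

Choose $r_0\le1/4$ so that $4Cr_0\le\lambda/2$ and (13) holds when $\|x-x^0\|_{M(x^0)}\le4r_0$. Then choose the family with defect at most $\lambda r_0/(8C)$, and let $C_1=1+C\sup|c_s|$. For $r\le3r_0$, inequality (14) gives
$$\dot r\le-\tfrac{\lambda}{2}r+\tfrac{\lambda}{8}r_0+C_1|\dot s|, \tag{15}$$
where the last term can be omitted for $s\notin[0,1]$.

For $j=1,2,3$, let $\chi_j(r)\in[0,1]$ be a smooth cutoff, equal to one for $r\le jr_0$ and zero for $r\ge(j+1)r_0$. Let $\omega$ be a smooth function that is positive for $s<2$, equals $\lambda(2-s)$ for $s\ge3/2$, and satisfies $C_1\omega\le\lambda r_0/8$ on $[0,1]$. The controller is
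$$u=\chi_3k_1+(1-\chi_3)k_0(x),\qquad \dot s=\chi_1\omega(s)-(1-\chi_2)(s+1). \tag{16}$$
Its new state in the notation of (4) is $s-2$.

*Boundedness.* Outside a fixed compact set of plant states we have $u=k_0$, so $V$ decreases there. Also $\dot s\le0$ for $s\ge2$ and $\dot s\ge0$ for $s\le-1$. Solutions with initial error at most $\rho$ are therefore uniformly bounded. All time bounds below depend on $\rho$ but not on $t_0$.

*Reaching $r\le2r_0$.* While $r>2r_0$ and $s>0$, consider the positive function
$$Z=\min(r,3r_0)+C_1s .$$
If $r\ge3r_0$, then $\dot s\le-1$, so $\dot Z\le-C_1$ almost everywhere. If $2r_0<r<3r_0$, then $\dot s\le0$, and (15) gives $\dot Z\le-7\lambda r_0/8$. Thus, within bounded time, either $r\le2r_0$ or $s\le0$.

In the second case, $s$ remains nonpositive as long as $r>2r_0$. During this time $c=x^0$, and (13) implies $u=k_0$. Hence $r\le2r_0$ is again reached within bounded time.

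*Convergence.* On $r\le2r_0$ we have $\dot s=\chi_1\omega$, so (15) gives
$$\dot r\le-\tfrac\lambda2r+\tfrac\lambda4r_0 .$$
This region is invariant, and $r\le r_0$ holds after a bounded time. From then on $\dot s=\omega(s)$, so $s\ge3/2$ after a further bounded time.

The set $\{r\le r_0,\ s\ge3/2\}$ is an invariant neighborhood of the target, of size uniform in time. In it, $c=x^*$, $w=0$ and $\dot s=\lambda(2-s)$. Inequality (14) first shows that $r$ decays at rate $\lambda/2$. Thus $\int r\,dt\le2r_0/\lambda$, and a second use of (14) gives rate $\lambda$. Together with the bounds on the solutions and on the entry time, this proves (4). ∎

*Remark 3.* The family $(c,\nu)$ is part of the time dependence of (16), and it can be computed offline for a planned reference. Its construction is causal once a bound on the reference is known. Generating it online would, however, require memory that Theorem 4 does not count.

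### D. Input Matrices of Arbitrary Rank

When $B$ loses rank, $u_0$ need not be smooth. Input integrators restore independence.

**Corollary 5.** *Suppose (1) has a complete CCM in the sense of (2), with no assumption on the rank of $B$. Then (4) is achieved for every equilibrium by a smooth time-invariant controller of order $m+1$. For every reference as in Theorem 4, it is achieved by a time-varying controller of order $m+2$.*

*Proof.* Regard $(x,u)$ as the state and $\dot u$ as the input. These $m$ inputs are independent. Use the metric
$$\|\delta_x\|_M^2+|\delta_u-K\delta_x|^2 .$$
The vectors orthogonal to the new inputs are those with $\delta_u=K\delta_x$. At such a vector the second term and its time derivative vanish, so (2) gives condition (3) for the extended system.

Along curves of bounded length from a fixed point, $x$ stays in a compact set. Since $K$ is affine in $u$,
$$|u'|\le C(1+|u|)|x'|+|u'-Kx'| .$$
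Gronwall's inequality bounds $u$, so the metric is complete.

Theorem 3 applied to the extended system gives the first assertion. Theorem 1 also shows that an equilibrium exists, and the resulting controller and Lyapunov function form a regular pair for (5) with $q=m+1$. Lemmas 8 and 9 and the analysis of (16) use no rank assumption, so one further state gives the second assertion. ∎

## IV. Illustrative Example

The following systems show that the state in Theorem 3 cannot be removed for any $m\ge3$. Each has one stable uncontrolled variable and is fully actuated along the level sets of that variable.

Take $W$ as in (T2), and use (T1) to identify $W\times\mathbb R$ with $\mathbb R^{m+1}$. Let $h$ be the coordinate on the second factor. Since $W$ is contractible, it has a global frame $b_1,\dots,b_m$. Consider
$$\dot p=\sum_{i=1}^m b_i(p)u_i,\qquad \dot h=-\lambda h,\qquad (p,h)\in W\times\mathbb R. \tag{17}$$
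Its equilibrium manifold is $W\times\{0\}$.

**Theorem 6.** *For every $m\ge3$, system (17) has independent inputs and a complete CCM with rate $\lambda$. No continuous feedback $u=k(t,x)$ makes any of its equilibria uniformly globally asymptotically stable. For $m=4$, the manifold, coordinates and CCM can be chosen so that the CCM is uniformly bounded.*

*Proof. The metric.* Let $M$ be any metric in which $\partial h$ has dual norm one. The columns of $B$ span $\ker\partial h$, so
$$\|\delta\|_M^2=(\partial h\,\delta)^2+\|N\delta\|_M^2 .$$
Along the differential dynamics, the first term decays at rate $2\lambda$. When $\delta\in H$, the second term and its derivative vanish. Thus (3) holds. Adding $dh^2$ to any complete metric on $W$ gives a complete metric of this kind.

*No static stabilizer.* The set $W\times\{0\}$ is invariant under every feedback. Suppose $k$ stabilizes a point of it, and let $O\subset W$ be a relatively compact coordinate ball around that point. Given a compact set $D\subset W$, all solutions starting in $D$ at time zero remain in a compact set $D'$ and lie in $O$ at some common time $T$.

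Multiply $k$ by a compactly supported cutoff equal to one near $D'$. This does not change those solutions. Approximate the result uniformly on $[0,T]\times W$ by smooth feedbacks with a common compact support. By the Arzelà–Ascoli theorem, a sufficiently close approximation also carries $D$ into $O$ at time $T$.

The time-$T$ flow of this approximation is a diffeomorphism of $W$. Hence every compact subset of $W$ lies in a relatively compact open set homeomorphic to $\mathbb R^m$. So $W$ is an increasing union of such sets, and (T3) contradicts the choice of $W$.

*Uniform bounds for $m=4$.* Write $W$ as the compact manifold $C$ of (T2) with a collar $\partial C\times[0,\infty)$ attached, and let $\tau$ be the collar coordinate. Put $\varphi=0$ on $C$ and $\varphi=e^{-1/\tau}$ on the collar. The set
$$P=\{\varphi+h^2\le1/2\}$$
is a rounded copy of $C\times[0,1]$, hence a smooth ball.

The complete vector field $Y=\varphi\,\partial_\tau+h\,\partial_h$ points outward along $\partial P$. Its flow identifies the exterior of $P$ with $\partial P\times(0,\infty)$. We can therefore choose the identification with $\mathbb R^5$ so that $Y(x)=x$ outside a ball.

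Since $\partial_Yh=h$, the function $h$ is homogeneous of degree one there. It has no critical points, so its Euclidean gradient $g$ is bounded and bounded away from zero. The metric
$$M=I-\frac{gg^\top}{|g|^2}+gg^\top$$
is then uniformly bounded, and $\partial h$ has dual norm one. ∎

## V. Conclusion

For systems with independent inputs and a complete CCM, smooth global set-point stabilization needs at most one controller state. It needs none for one or two inputs, and the bound of one is attained for every larger number of inputs. Bounded trajectories of such systems can be stabilized by time-varying controllers with two states.

Three questions are not settled here. The first is whether controllers of fixed order can also have an overshoot independent of the initial error. The second is whether the additional state for trajectories is necessary. The third is whether a state is ever needed when the inputs are independent and $K$ does not depend on $u$, since Section IV allows that dependence.

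## Appendix

The first lemma is a case of the smoothness of asymptotic phase [24]. We include a direct proof.

**Lemma 7.** *The limit map $\pi$ of Theorem 1 is smooth.*

*Proof.* Fix $p\in\mathcal E$. By (8), we have $J+J^\top\preceq-\lambda I$ on a compact neighborhood of $p$. The length estimate in Theorem 1 keeps all solutions starting close enough to $p$ in this neighborhood.

Let $X_j(t)$ and $Y_j(t)$ be the derivatives of order $j$ of $x(t)$ and $y(x(t))$ with respect to the initial state. We show by induction that $X_j$ is bounded and $Y_j$ decays exponentially, uniformly near $p$. This holds for $j=0$.

Differentiate (7) $j$ times. Apart from $\Theta Y_j$ and $JY_j$, each term contains a factor $Y_i$ with $i<j$, and contains $X_j$ at most linearly. So, for some $C,\mu>0$,
$$|\dot X_j|\le C|Y_j|+Ce^{-\mu t}(1+|X_j|),$$
$$\tfrac{d}{dt}|Y_j|\le-\tfrac\lambda2|Y_j|+Ce^{-\mu t}(1+|X_j|).$$
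The function $Z=1+|X_j|+(2C/\lambda)|Y_j|$ satisfies $\dot Z\le C'e^{-\mu t}Z$ and is therefore bounded. The second inequality then shows that $Y_j$ decays exponentially, which completes the induction.

The first inequality now shows that each $X_j(t)$ converges uniformly as $t\to\infty$. Hence $\pi$ is smooth near $\mathcal E$. Every solution enters this neighborhood and $\pi$ is invariant under the flow, so $\pi$ is smooth everywhere. ∎

The next lemma joins a local and a global design, in the spirit of [25].

**Lemma 8.** *Suppose (2) holds and an equilibrium $(x^*,u^*)$ has a regular pair. Then it has a regular pair whose feedback equals $u^*+K(x^*,u^*)(x-x^*)$ near $x^*$. This feedback achieves (4).*

*Proof.* Translate the equilibrium to $(0,0)$, and evaluate $A$ and $B$ there. Write the given pair as
$$V=x^\top P_1x+O(|x|^3),\qquad k=K_1x+O(|x|^2),$$
and put $P_0=M(0)$, $K_0=K(0,0)$. For $\tau\in[0,1]$, define
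$$P_\tau^{-1}=(1-\tau)P_0^{-1}+\tau P_1^{-1},\qquad K_\tau P_\tau^{-1}=(1-\tau)K_0P_0^{-1}+\tau K_1P_1^{-1}.$$
The strict Lyapunov inequality holds at both endpoints and is convex in $(P^{-1},KP^{-1})$. Hence, for some $a>0$ and all $\tau$,
$$P_\tau(A+BK_\tau)+(A+BK_\tau)^\top P_\tau\preceq-aI .$$

Given a small $\delta>0$, choose a smooth function $\tau(x)\in[0,1]$ that is zero near the origin, equals one for $|x|\ge\delta$, and satisfies $|x||\partial\tau|\le\delta$. A slowly varying function of $\log|x|$ does this. Set
$$\hat V=x^\top P_\tau x+\tau\,(V-x^\top P_1x),\qquad \hat k=K_\tau x+\tau\,(k-K_1x).$$

The pair is unchanged for $|x|\ge\delta$. For $|x|\le\delta$, the closed-loop field is $(A+BK_\tau)x+O(|x|^2)$ and the gradient of $\hat V$ is $2P_\tau x+O(\delta|x|)$, with constants independent of $\delta$. Therefore
$$\dot{\hat V}\le(-a+O(\delta))|x|^2 .$$
For small $\delta$, the function $\hat V$ is also positive definite, so $(\hat k,\hat V)$ is a regular pair.

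Near the origin, (2) gives $\frac{d}{dt}\|x\|_{P_0}\le-\lambda\|x\|_{P_0}+C\|x\|_{P_0}^2$. This proves (4) on a small invariant neighborhood. Solutions from a compact set are uniformly bounded and enter that neighborhood in bounded time, so (4) holds for every $\rho$. ∎

**Lemma 9.** *Suppose (1) has a complete CCM. Let $(x^0,u^0)$ be an equilibrium and $(x^*,u^*)$ a reference as in Theorem 4. There is a compact set $\mathcal K$ such that, for every $\epsilon>0$, some family $(c,\nu):[0,\infty)\times\mathbb R\to\mathcal K$ has the following properties:*

1. *It is smooth in $s$, with $c_s$ bounded. In $t$, the function $c$ is continuous and piecewise $C^1$, and $\nu$ is piecewise continuous.*
2. *It equals $(x^0,u^0)$ for $s\le0$ and $(x^*,u^*)$ for $s\ge1$.*
3. *Its defect satisfies $|\partial_tc-F(c,\nu)|\le\epsilon$.*

*Proof. Transfers.* Let the target $(\bar x,\bar u)$ be either the equilibrium or the reference. At time $t_0$, let $\gamma(t_0,\cdot)$ be the straight segment from $\bar x(t_0)$ to a point $p$. Evolve it by the forward flow
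$$\partial_t\gamma=F(\gamma,\kappa),\qquad \partial_\sigma\kappa=K(\gamma,\kappa)\gamma_\sigma,\qquad \kappa(t,0)=\bar u(t),\qquad \sigma\in[0,1].$$
Since $K$ is affine in $u$, this is an ordinary differential equation for $\gamma$ in $C^1([0,1],\mathbb R^n)$. Its right side is bounded and Lipschitz on bounded sets, uniformly in time.

We have $\gamma(t,0)=\bar x(t)$, and (2) shows that $\|\gamma_\sigma\|_M$ decays at rate $\lambda$. By completeness, $\gamma$ stays bounded in $C^1$ and exists for all $t\ge t_0$. The endpoint $(\gamma,\kappa)(t,1)$ is a solution of (1) starting at $p$. Its deviation from $(\bar x,\bar u)$ is at most $Ce^{-\lambda(t-t_0)}$, where $C$ is uniform in $t_0$ and in bounded $p$.

For $T>1$, multiply this deviation by a cutoff of fixed shape that falls from one to zero on $[t_0+T-1,t_0+T]$, and add it back to the target. Call the result a *transfer*. For bounded $p$, a transfer:

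- is bounded independently of $T$;
- has defect $O(e^{-\lambda T})$;
- coincides with its target from time $t_0+T$ on;
- has a state that is Lipschitz in $(t,t_0,p)$, with a constant depending on $T$, by Gronwall's inequality.

*Alternating the targets.* For $s\in[0,1]$, start at $(1-s)x^0+sx^*(0)$. Divide time into periods of length $2T$. In each period, follow a transfer toward the equilibrium for time $2(1-s)T$, and then a transfer toward the reference for time $2sT$. Each transfer starts from the current state. Denote the result by $(c^s,\nu^s)$. It is the equilibrium for $s=0$ and the reference for $s=1$.

Of any two consecutive phases, one lasts at least $T$ and so ends on its target. The state at any time is thus obtained through at most two transfers, starting from the initial point or from a point on a target. Consequently all the pairs $(c^s,\nu^s)$ lie in a closed ball $\mathcal K$ independent of $T$, and their defects are $O(e^{-\lambda T})$. For the same reason, $c^s(t)$ is Lipschitz in $s$, uniformly in $t$. Fix $T$ so that the defects are at most $\epsilon/2$.

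*Smoothing.* Take a smooth partition of unity $\beta_0,\dots,\beta_L$ on $\mathbb R$, with $\beta_0=1$ for $s\le0$, $\beta_L=1$ for $s\ge1$, and at most two consecutive members nonzero at each point. Define
$$(c,\nu)(t,s)=\sum_{j=0}^L\beta_j(s)\,(c^{j/L},\nu^{j/L})(t).$$
The states being averaged differ by $O(1/L)$. Since $F$ is affine in $u$, averaging adds only $O(1/L)$ to the defect. A large $L$ gives all three properties. ∎

## References

[1] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, 1998.

[2] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] I. R. Manchester and T. L. Chaffey, "An amendment to 'Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design'," arXiv:1711.08128.

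[4] K. Leung and I. R. Manchester, "Nonlinear stabilization via control contraction metrics: A pseudospectral approach for computing geodesics," *Amer. Control Conf.*, 2017.

[5] S. G. Gessow and B. T. Lopez, "Analysis of the geometric heat flow equation: Computing geodesics in real-time with convergence guarantees," arXiv:2510.11692.

[6] V. Andrieu, B. Jayawardhana and S. Tarbouriech, "Some results on exponential synchronization of nonlinear systems," arXiv:1605.09679.

[7] A. Harapanahalli, S. Coogan and A. Davydov, "Learning certified neural network controllers using contraction and interval analysis," arXiv:2603.28011.

[8] "A tight tube MPC framework via robust control contraction metrics without online geodesics," arXiv:2612.14738.

[9] Z. Artstein, "Stabilization with relaxed controls," *Nonlinear Anal.*, vol. 7, 1983.

[10] R. Wang and I. R. Manchester, "Continuous-time dynamic realization for nonlinear stabilization via control contraction metrics," arXiv:1909.13033.

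[11] Y. Kawano, K. C. Kosaraju and J. M. A. Scherpen, "Krasovskii and shifted passivity-based control," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[12] P. J. W. Koelewijn, S. Weiland and R. Tóth, "Equilibrium-independent control of continuous-time nonlinear systems via the LPV framework," arXiv preprint, 2023.

[13] F. Mazenc and L. Praly, "Adding integrations, saturated controls, and stabilization for feedforward systems," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[14] J.-M. Coron and E. Trélat, "Global steady-state controllability of one-dimensional semilinear heat equations," *SIAM J. Control Optim.*, vol. 43, 2004.

[15] J.-M. Coron and L. Praly, "Adding an integrator for the stabilization problem," *Syst. Control Lett.*, vol. 17, 1991.

[16] F. W. Wilson, "The structure of the level surfaces of a Lyapunov function," *J. Differential Equations*, vol. 3, 1967.

[17] J. Stallings, "The piecewise-linear structure of Euclidean space," *Proc. Cambridge Philos. Soc.*, vol. 58, 1962.

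[18] D. R. McMillan, "Cartesian products of contractible open manifolds," *Bull. Amer. Math. Soc.*, vol. 67, 1961.

[19] V. Chernov and S. Nemirovski, "Cosmic censorship of smooth structures," *Comm. Math. Phys.*, vol. 320, 2013.

[20] J. H. C. Whitehead, "A certain open manifold whose group is unity," *Quart. J. Math.*, vol. 6, 1935.

[21] B. Mazur, "A note on some contractible 4-manifolds," *Ann. of Math.*, vol. 73, 1961.

[22] M. L. Curtis and K. W. Kwun, "Infinite sums of manifolds," *Topology*, vol. 3, 1965.

[23] M. Brown, "The monotone union of open $n$-cells is an open $n$-cell," *Proc. Amer. Math. Soc.*, vol. 12, 1961.

[24] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, 1979.

[25] V. Andrieu and C. Prieur, "Uniting two control Lyapunov functions for affine systems," *IEEE Trans. Autom. Control*, vol. 55, 2010.
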